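# Queueing-inventory networks with a common supplier: ergodicity under every non-idling routing policy and an exact recursion for strict load balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $J$ exponential production systems with Poisson demand, local base stock inventories and lost sales, replenished by one exponential supplier. Otten proved an ergodicity criterion and a product form for the policy that sends each item to a largest inventory deficit. She determined the inventory factor for $J=2$ and for base stock levels equal to one. We prove that the same criterion is necessary and sufficient under every non-idling routing policy that depends on the current queue lengths and inventories, although the product form may then fail. For the largest-deficit policy we determine the inventory factor for all $J$ and all base stock levels $b_j$, by an exact, subtraction-free recursion with $O\big(4^J\prod_j(b_j+1)\big)$ arithmetic operations. For fixed $J$ this is linear in the number of inventory states. Finally, for stable systems with constant service rates, the joint exponential moments of the queue lengths agree with those of the product form up to a factor independent of the policy.

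*MSC 2010 Subject Classification:* 60K25; 60J22; 90B05; 90B22

*Keywords:* queueing-inventory systems, lost sales, load balancing, ergodicity, longest queue, recursive solution

## 1 Introduction

In the supply chain studied here, several locations share a supplier of raw material. Each location has a server, a queue of customers and an inventory. Every service consumes one item and triggers an order for a new one. During a stockout the server pauses and new demand is lost. Whenever the supplier finishes an item, a routing policy decides which location receives it. The same decision arises when repair stations share a source of spare parts.

Otten [11, Theorem 3] analysed this system under *strict priorities*, where the item goes to a location whose stock is furthest below its base stock level. She showed that the network is ergodic exactly when each isolated queue is ergodic. The stationary distribution is then a product $\xi(n)\theta(k)$ of a queue factor and an inventory factor.

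That theorem has two limitations. First, the supplier must ignore the queues. This excludes, for example, sending the item to the location where most customers are waiting. The restriction is essential to the proof, because ergodicity is read off from the product form. Second, $\theta$ is described only as the solution of a linear system, which is solved in [11] for two locations and for unit base stock levels.

We address both limitations. The ergodicity criterion holds for every non-idling state-dependent policy, with no additional assumption on the service rates. Under strict priorities we obtain $\theta$ by a finite recursion for any number of heterogeneous locations.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the main result, Theorem 2, and the recursion. Section 5 shows how much of the product form survives when routing depends on the queues.

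## 2 Related literature and own contributions

*Literature on separable queueing-inventory systems.* Product forms under lost sales go back to Schwarz et al. [15]. Krenzler, Daduna and Otten [10] treat Jackson networks in a random environment. Their framework, like the proof in [11], gives the product form for our model whenever routing depends only on the inventories.

*Literature on non-separable systems.* The closest work is that of Otten, Krenzler, Daduna and Kruse [13] on a single queue whose environment reacts to the queue length. They characterise separability by reduced generators and obtain a necessary condition for ergodicity from cuts. We use both ideas. Their sufficient conditions are proved for finite environments, whereas the environment of one of our queues contains all the other queues. Otten and Daduna [12] prove stability conditions for two customer classes that share one server and one inventory.

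*Literature on shortest and longest queues.* Under strict priorities, $\theta$ describes a serve-the-longest-queue system with finite buffers. For equal base stock levels this is equivalent to a join-the-shortest-queue system.

For two queues, recursive or explicit solutions are given by Chow and Kohler [1], Zheng and Zipkin [16], Dester, Fricker and Tibi [2], and Otten [11]. Chow and Kohler [1, p. 359] remarked that extending their technique to three or more processors does not appear straightforward, and [11] repeats this remark. For more queues, Zipkin [17] proposes an approximation, and van Houtum, Adan and van der Wal [7] derive bounds in the symmetric case. We know of no earlier exact recursion of linear cost for $J\ge3$.

*Literature on elimination methods.* We build on the level reduction of Gaver, Jacobs and Latouche [3] and on the subtraction-free elimination of Grassmann, Taksar and Heyman [6]. The benefit of a single entrance state between levels is known from Ramaswami and Latouche [14]. Katehakis, Smit and Spieksma [8] use it for the longest-queue model with two queues. For $J\ge3$ the levels are themselves multidimensional. Our observation is that each level splits into a set of fewer than $2^J$ states and lower-dimensional pieces with the same structure as the whole space.

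**The contributions of this paper** are the following.

- An ergodicity criterion valid for all non-idling state-dependent policies (Theorem 2(a)). For $J=2$, no policy that depends on the queues is separable (Theorem 2(b)), so the product form results cover none of them.
- An exact recursion for $\theta$ under strict priorities, for all $J$ and all base stock levels (Theorem 2(c)).
- For constant service rates, two-sided product form bounds on joint exponential moments (Theorem 9). The corresponding bound on individual probabilities is false (Proposition 10).

**Notations and conventions.**

- $e_j$ is the $j$-th unit vector, $\mathbf 1_S=\sum_{j\in S}e_j$, and $\mathbf e$ is a column of ones.
- $A[U,U']$ is the submatrix of $A$ with rows in $U$ and columns in $U'$. The unit row vector of a state $c$ is $\iota_c$.
- Empty sums are $0$ and empty products are $1$. Terms indexed by an empty set of states are omitted.
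- Ergodic means irreducible and positive recurrent. Constants in $O(\cdot)$ are absolute.

## 3 Description of the general model

**Facilities in the supply chain.** The locations are $\bar J=\{1,\dots,J\}$, with $J\ge2$. Location $j$ has Poisson demand of rate $\lambda_j>0$, an unlimited waiting room and a base stock level $b_j\ge1$. If $m\ge1$ customers are present and there is stock, services are completed at rate $\mu_j(m)>0$. We put $\mu_j(0)=0$.

A completed service removes one item and places one order at the supplier. A location without stock neither serves nor admits customers. The supplier finishes items at rate $\nu>0$ while an order is outstanding.

Write $b=(b_1,\dots,b_J)$, $B=\sum_jb_j$, and
$$K=\prod_{j\in\bar J}\{0,\dots,b_j\},\qquad E=\mathbb N_0^J\times K .$$

**Routing in the supply chain.** With queue lengths $n$ and inventories $k$, a finished item goes to location $j$ with probability $p_j(n,k)$. A *policy* is any family of numbers $p_j(n,k)\ge0$ such that
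$$p_j(n,k)=0\quad\text{if }k_j=b_j,\qquad\qquad \sum_jp_j(n,k)=1\quad\text{if }k\ne b .$$
The second condition says that the supplier does not idle. Under *strict priorities*, $p(n,k)$ is uniform on $\arg\max_j(b_j-k_j)$ for $k\neq b$.

**The Markov process.** Let $X(t)$ and $Y(t)$ be the vectors of queue lengths and inventories. Then $Z=(X,Y)$ is a Markov process on $E$. The number of orders at the supplier is $W=\sum_j(b_j-Y_j)$.

**Discussion of the modelling assumptions.** Apart from the policy, this is the model of [11]. In particular, transport takes no time. The service rates need not be bounded or monotone, and the dependence of $p$ on $n$ is arbitrary.

## 4 Limiting and stationary behaviour

The generator $Q$ of $Z$ has the off-diagonal rates
$$
\begin{aligned}
q((n,k);(n+e_j,k))&=\lambda_j1_{\{k_j>0\}},\\
q((n,k);(n-e_j,k-e_j))&=\mu_j(n_j)1_{\{k_j>0\}},\\
q((n,k);(n,k+e_j))&=\nu p_j(n,k).
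\end{aligned}
$$
The process is non-explosive. Indeed, arrivals and replenishments have bounded rates, and each service needs a customer.

It is also irreducible under every policy. Replenishments lead from $(n,k)$ to $(n,b)$, and all states with full inventories communicate. Services lead from $(n+b-k,b)$ to $(n,k)$.

Put
$$\tilde\xi_j(m)=\prod_{\ell=1}^m\frac{\lambda_j}{\mu_j(\ell)},\qquad C_j=\sum_{m\ge0}\tilde\xi_j(m).$$
If all $C_j$ are finite, let $\xi_j=\tilde\xi_j/C_j$ and $\xi(n)=\prod_j\xi_j(n_j)$.

For a general policy we have no explicit invariant measure. We show instead that all inventories are full for a positive fraction of the time.

**Proposition 1.** *Suppose that $C_j<\infty$ for all $j$. Let $Z(0)=(0,b)$ and $\pi_t(\cdot)=t^{-1}\int_0^tP(Z(s)\in\cdot)\,ds$. There are $\delta_0>0$ and $m_0\in\mathbb N$ such that, for every policy and every $t>0$,*
$$\pi_t(Y=b)\ge\delta_0,\qquad \pi_t\big(\{0,\dots,m_0\}^J\times\{b\}\big)\ge\delta_0/2 .$$

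*Proof.* The mean number of jumps from $z$ to $z'$ during $[0,t]$ is $t\,\pi_t(z)q(z;z')$. Since $X_j(0)=0$, the process $X_j$ makes at most as many jumps from $m+1$ to $m$ as from $m$ to $m+1$. Hence
$$\mu_j(m+1)\,\pi_t(X_j=m+1,\,Y_j>0)\le\lambda_j\,\pi_t(X_j=m,\,Y_j>0),$$
and by induction
$$\pi_t(X_j=m,\,Y_j>0)\le\tilde\xi_j(m).\tag{1}$$

The process $W$ also starts at $0$ and moves in unit steps. Whenever it is positive it decreases at rate $\nu$, whatever the policy. The same counting argument and (1) give, for $0\le w<B$,
$$\pi_t(W=w+1)\le\frac1\nu\sum_{j}\sum_{m\ge1}\mu_j(m)\,\pi_t(X_j=m,\,Y_j>0,\,W=w)\le\Phi\big(\pi_t(W=w)\big),$$
where
$$\Phi(\varepsilon)=\frac1\nu\sum_j\sum_{m\ge1}\mu_j(m)\min\{\tilde\xi_j(m),\varepsilon\}.$$

The function $\Phi$ is non-decreasing. Because $\sum_m\mu_j(m)\tilde\xi_j(m)=\lambda_jC_j<\infty$, dominated convergence gives $\Phi(\varepsilon)\to0$ as $\varepsilon\downarrow0$. We can therefore choose $\delta_0>0$ with $\sum_{w=0}^B\Phi^{\circ w}(\delta_0)<1$, where $\Phi^{\circ w}$ is the $w$-th iterate. If $\pi_t(W=0)<\delta_0$, the total mass of $\pi_t$ would be less than one. This proves the first claim.

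For the second claim, choose $m_0$ with $\sum_j\sum_{m>m_0}\tilde\xi_j(m)\le\delta_0/2$ and apply (1). ∎

**Definition.** If $Z$ is ergodic, $\pi$ denotes its limiting and stationary distribution, and $(X,Y)$ denotes a random vector with law $\pi$. For $n\in\mathbb N_0^J$, the *reduced generator* $Q^{(n)}_{red}$ on $K$ has rate $\lambda_j1_{\{k_j>0\}}$ for $k\to k-e_j$ and rate $\nu p_j(n,k)$ for $k\to k+e_j$.

Each reduced generator is irreducible, since every state communicates with $b$.

**Theorem 2.**

**(a)** *Under every policy, $Z$ is ergodic if and only if*
$$\sum_{m\ge0}\ \prod_{\ell=1}^m\frac{\lambda_j}{\mu_j(\ell)}<\infty\qquad\text{for all }j\in\bar J .$$
*In that case $P(X_j=m\mid Y_j>0)=\xi_j(m)$, and $P(Y=b)\ge\delta_0$ with $\delta_0>0$ independent of the policy.*

**(b)** *Let $Z$ be ergodic. Then $X$ and $Y$ are independent if and only if all $Q^{(n)}_{red}$ have the same stationary distribution $\theta$. In that case*
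$$\pi(n,k)=\xi(n)\theta(k).$$
*For $J=2$ this happens if and only if the policy does not depend on $n$.*

**(c)** *Under strict priorities, for all $J$, $b$, $\lambda_1,\dots,\lambda_J$ and $\nu$, the distribution $\theta$ is given by the matrix product (5) below. The algorithm of Section 4.1 computes all its entries exactly with $O(4^J|K|)$ additions, multiplications and divisions of non-negative numbers.*

*Proof of (a).* If an irreducible process is not positive recurrent, then $\pi_t$ tends to zero on every finite set. So Proposition 1 proves sufficiency. Letting $t\to\infty$ in it gives $P(Y=b)\ge\delta_0$.

Conversely, let $Z$ be ergodic. In a regeneration cycle, $X_j$ jumps equally often from $m$ to $m+1$ and from $m+1$ to $m$. Taking means gives the cut equation (cf. [9, Lemma 1.4])
$$\lambda_jP(X_j=m,\,Y_j>0)=\mu_j(m+1)P(X_j=m+1,\,Y_j>0).$$
Thus $P(X_j=m,Y_j>0)=\tilde\xi_j(m)P(X_j=0,Y_j>0)$. The last probability is positive, so $C_j<\infty$ and the conditional law is $\xi_j$.

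*Proof of (b).* We have $\xi(n+e_j)\mu_j(n_j+1)=\xi(n)\lambda_j$. Insert $\xi\otimes\theta$ into the balance equation of $(n,k)$, where $\theta$ is any vector on $K$. The inflow by arrivals cancels the outflow by services, and what remains is
$$\big((\xi\otimes\theta)Q\big)(n,k)=\xi(n)\,\big(\theta Q_{red}^{(n)}\big)(k).\tag{2}$$
So a common stationary distribution $\theta$ yields $\pi=\xi\otimes\theta$.

Conversely, suppose that $\pi=\zeta\otimes\theta$ for distributions $\zeta$ and $\theta$, and sum the balance equations over $k$. Then $\zeta$ solves the balance equations of $J$ independent birth-death processes with rates $\lambda_jP(Y_j>0)$ and $\mu_j(\cdot)P(Y_j>0)$. Hence $\zeta=\xi$, and (2) gives $\theta Q^{(n)}_{red}=0$ for all $n$.

Now let $J=2$. A policy that does not depend on $n$ has only one reduced generator. Conversely, let a common $\theta$ exist; it is strictly positive. We show by induction on $k_2$ that $p(n,k)$ does not depend on $n$.

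If $k_1=b_1$, the routing is forced. If $k_1<b_1$, the reduced balance equation of $k+e_1$ shows that
$$\theta(k)\,p_1(n,k)+1_{\{k_2>0\}}\,\theta(k+e_1-e_2)\,p_2(n,k+e_1-e_2)$$
does not depend on $n$. By the induction hypothesis, neither does the second term. The same therefore holds for $p_1(n,k)$ and for $p_2(n,k)=1-p_1(n,k)$. ∎

Part (c) is proved in Section 4.1.

**Remark 3.** The last statement of (b) fails for $J=3$. Take $b=(1,1,1)$ and equal demand rates. Route uniformly if all inventories are empty. If exactly two are empty, let one of the two cyclic orientations of $\{1,2,3\}$ decide between them, and let the orientation depend on $n$. By cyclic symmetry, the stationary distribution of each reduced generator depends only on the number of orders. That number is the same birth-death process for both orientations, so there is a common $\theta$.

### 4.1 Calculation of $\theta$

We use the deficits $d=b-k$ as coordinates. Put
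$$\|d\|=\max_jd_j,\qquad S(d)=\{j:d_j=\|d\|\},$$
and let $d\wedge m$ be the vector with entries $\min(d_j,m)$.

We treat any irreducible generator $A$ on a finite set $D\subset\mathbb N_0^J$ with $0\in D$, $|D|>1$, and the following properties.

- **(H1)** If $d\in D$ and $m\in\mathbb N_0$, then $d\wedge m\in D$.
- **(H2)** Every transition is an *up step* $d\to d+e_j$, or a *down step* $d\to d-e_j$ with $j\in S(d)$.

Under strict priorities, the reduced generator has these properties on $D=\prod_j\{0,\dots,b_j\}$.

#### 4.1.1 Decomposition of the state space

For $c\in D$, define the *cone* and the *children* of $c$ by
$$U_c=\{d\in D:\|d\|>\|c\|,\ d\wedge\|c\|=c\},\qquad F_c=D\cap\{c+\mathbf 1_T:\emptyset\ne T\subset S(c)\}.$$
Thus $U_c$ consists of the states other than $c$ obtained by raising maximal coordinates of $c$. In particular, $U_0=D\setminus\{0\}$.

Put $U_t=\emptyset$ for $t\notin D$, and define
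$$c^+=c+\mathbf 1_{S(c)},\qquad L_c=U_c\setminus U_{c^+},\qquad V_c=L_c\setminus F_c .$$
We call $L_c$ the *layer* of $c$.

**Lemma 4.** *Let $U_c\neq\emptyset$. Put $c_i=c+i\mathbf 1_{S(c)}$ and $L_i=L_{c_i}$, and let $r$ be the largest $i$ with $U_{c_i}\ne\emptyset$.*

1. *$F_c\subset L_c$, and $V_c$ is the disjoint union of the cones $U_t$ with $t\in F_c\setminus\{c^+\}$. For these $t$ we have $|S(t)|<|S(c)|$.*
2. *The transitions leaving $U_c$ are the down steps from $F_c$ to $c$ and the up steps in directions $j\notin S(c)$.*
3. *If $t\ne t'$ are in $F_c$ and a transition leads from $U_t$ to $U_{t'}$, then $|S(t')|=|S(t)|+1$.*
4. *$U_c$ is the disjoint union of $L_0,\dots,L_r$. A transition from $L_i$ to another of these layers ends in $L_{i+1}$ or in the single state $c_i\in L_{i-1}$.*
5. *If $c'\ne c$ and $|S(c')|=|S(c)|$, then $L_c\cap L_{c'}=\emptyset$.*

*Proof.* Let $m=\|c\|$.

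(1) For $d\in U_c$, the state $t=d\wedge(m+1)$ lies in $F_c$ by (H1), and either $d=t$ or $d\in U_t$. Conversely, $U_t\subset U_c$ for every $t\in F_c$. So $U_c$ is the disjoint union of $F_c$ and these cones. Finally, $S(c+\mathbf 1_T)=T$.

(2) If $d\in U_c$, then $S(d)\subset S(c)$ and $\|d\|>m$. A down step from $d$ therefore ends in $U_c\cup\{c\}$, and it can end in $c$ only if $d\in F_c$. An up step stays in $U_c$ exactly when its direction lies in $S(c)$.

(3) Apply (2) to $t$ and to $c$. The transition must be an up step $d\to d+e_j$ with $j\in S(c)\setminus S(t)$. Then $d_j=m$, so $t'=t+e_j$.

(4) The cones $U_{c_i}$ are nested, which gives the partition. Since $S(c_i)=S(c)$, part (2) shows that a transition leaving $U_{c_i}$ but staying in $U_c$ ends in $c_i$. If a transition from $d\in U_c$ ends in $U_{c_{i+2}}$, then $d\ge c_{i+1}$ and $\|d\|>\|c_{i+1}\|$. Hence $d\in U_{c_{i+1}}$, so $d\notin L_i$.

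(5) Suppose that $d\in L_c\cap L_{c'}$, and put $m'=\|c'\|$. Since $c=d\wedge m$ and $c'=d\wedge m'$, we may assume that $m<m'$. The sets $S(c)=\{j:d_j\ge m\}$ and $S(c')=\{j:d_j\ge m'\}$ are nested and of equal size, so they coincide. Hence $d\wedge(m+1)=c^+$ and $\|d\|>m'\ge m+1$. This puts $d$ in $U_{c^+}$, a contradiction. ∎

#### 4.1.2 The recursion

For $U\subset D\setminus\{0\}$, let $G(U)=(-A[U,U])^{-1}$. This inverse exists and is non-negative because $A$ is irreducible.

For $U_c\ne\emptyset$, write $L,F,V,L^+$ for $L_c,F_c,V_c,L_{c^+}$, and define
$$N_c=G(U_c)[L,L],\qquad h_c=N_c\,A[L,c].\tag{3}$$
Thus $h_c(d)$ is the probability that the chain, started in $d\in L$, leaves $U_c$ by entering $c$. Define also
$$
\begin{aligned}
\hat A&=A[L,L]+A[L,L^+]\,h_{c^+}\iota_{c^+},& H_c&=G(V)\,\hat A[V,F],\\
R_c&=A[F,V]\,G(V),& M_c&=-\hat A[F,F]-A[F,V]\,H_c .
\end{aligned}\tag{4}
$$

The next lemma reduces multiplication by $G(U_c)$ to the same task for cones of lower dimension. In it, $f$ is a row vector, $g$ is a column vector, and subscripts on these vectors and their images denote blocks.

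**Lemma 5.** *With the notation of Lemma 4, the following rules hold.*

**(R1)** *The blocks of $x=fG(V_c)$ and $u=G(V_c)g$ on the cones $U_t$, $t\in F_c\setminus\{c^+\}$, satisfy*
$$x_t=\Big(f_t+\sum_{t'}x_{t'}A[U_{t'},U_t]\Big)G(U_t),\qquad u_t=G(U_t)\Big(g_t+\sum_{t''}A[U_t,U_{t''}]u_{t''}\Big).$$
*The sums run over $F_c\setminus\{c^+\}$, with $|S(t')|=|S(t)|-1$ and $|S(t'')|=|S(t)|+1$.*

**(R2)** *$M_c$ is invertible and, with respect to $L=F\cup V$,*
$$N_c=(-\hat A)^{-1}=\begin{pmatrix}0&0\\0&G(V)\end{pmatrix}+\begin{pmatrix}I\\H_c\end{pmatrix}M_c^{-1}\begin{pmatrix}I&R_c\end{pmatrix}.$$

**(R3)** *The blocks of $x=fG(U_c)$ and $u=G(U_c)g$ on $L_0,\dots,L_r$ are obtained from*
$$
\begin{aligned}
y_i&=f_i+(y_{i+1}h_{c_{i+1}})\,\iota_{c_{i+1}},& v_i&=N_{c_i}\big(g_i+A[L_i,L_{i+1}]v_{i+1}\big),&& i=r,\dots,0,\\
x_i&=\big(y_i+x_{i-1}A[L_{i-1},L_i]\big)N_{c_i},& u_i&=v_i+h_{c_i}\,u_{i-1}(c_i),&& i=0,\dots,r .
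\end{aligned}
$$
*Terms with index $-1$ or $r+1$ are omitted.*

*Proof.* By Lemma 4(1) and (3), $A[V,V]$ is block triangular. Rule (R1) is block substitution.

For (R2), take the Schur complement of the block $U_{c^+}$ in $-A[U_c,U_c]$:
$$N_c^{-1}=-A[L,L]-A[L,U_{c^+}]\,G(U_{c^+})\,A[U_{c^+},L].$$
By Lemma 4(4), $A[L,U_{c^+}]$ vanishes outside the columns $L^+$, and $A[U_{c^+},L]$ vanishes outside $L^+\times\{c^+\}$. Hence $N_c^{-1}=-\hat A$.

The matrices $\hat A$ and $A[L,L]$ differ at most in the column $c^+\in F$. So $M_c$ is the Schur complement of the invertible block $-A[V,V]$ in the invertible matrix $-\hat A$. The block inversion formula gives (R2).

For (R3), let $T_+$ have diagonal blocks $N_{c_i}^{-1}$ and blocks $-A[L_i,L_{i+1}]$ in positions $(i,i+1)$. Let $T_-$ have identity diagonal blocks and blocks $-h_{c_i}\iota_{c_i}$ in positions $(i,i-1)$. All other blocks are zero.

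The blocks of $T_+T_-$ in positions $(i,i-1)$, $(i,i)$ and $(i,i+1)$ are
$$-A[L_i,c_i]\,\iota_{c_i},\qquad N_{c_i}^{-1}+A[L_i,L_{i+1}]h_{c_{i+1}}\iota_{c_{i+1}}=-A[L_i,L_i],\qquad -A[L_i,L_{i+1}].$$
By Lemma 4(4), $T_+T_-=-A[U_c,U_c]$. Thus $G(U_c)=T_-^{-1}T_+^{-1}$, and (R3) is substitution in the two bidiagonal factors. ∎

Let $\tilde\theta$ be the stationary measure of $A$ with $\tilde\theta(0)=1$. On $U_0=D\setminus\{0\}$ it equals $A[0,U_0]G(U_0)$. The row $A[0,U_0]$ is supported on the first layer. So (R3) with $c=0$ and $c_i=(i,\dots,i)$ gives
$$\tilde\theta|_{L_i}=A[0,L_0]\,N_{c_0}\,A[L_0,L_1]\,N_{c_1}\cdots A[L_{i-1},L_i]\,N_{c_i},\qquad 0\le i\le r.\tag{5}$$
For the inventory model, $\theta(k)=\tilde\theta(b-k)/\sum_d\tilde\theta(d)$.

---

**ALGORITHM** (any generator satisfying (H1) and (H2))

▶ For all $c\in D$ with $U_c\ne\emptyset$, in order of decreasing $\|c\|$:

1. Form $\hat A[L,F]$ by (4).
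2. Compute and store the columns of $H_c$ and the rows of $R_c$, using (R1).
3. Form $M_c$ and store its inverse.
4. Compute and store $h_c$, using (3) and (R2).

▶ Set $\tilde\theta(0)=1$ and evaluate (5) from left to right, one layer after the other.

▶ Normalise.

The matrices $G(V_c)$, $N_c$ and $G(U_c)$ are never formed. They are applied to vectors by (R1), (R2) and (R3), which call one another.

---

**Proposition 6.** *Let $\beta_s\ge s$ be numbers such that $|F_c|\le\beta_s$ whenever $|S(c)|=s$, and put $\alpha_s=\beta_1+\dots+\beta_s$. The algorithm returns the stationary distribution of $A$ after $O(\alpha_J^2|D|)$ arithmetic operations. It can be carried out with additions, multiplications and divisions of non-negative numbers only.*

*Proof.* When $c$ is processed, the only previously stored data needed belong to states of larger norm. So the algorithm is well defined, and it is correct by Lemma 5 and (5).

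*Cost of one multiplication.* Let $s=|S(c)|$, and suppose that the data for $c$ and for the states in $U_c$ are stored. We claim that multiplying a vector by $G(U_c)$, from either side, takes at most $\kappa\alpha_s|U_c|$ operations, for an absolute constant $\kappa$. We use induction on $s$, with $\alpha_0=0$.

The three rules call $G(U_t)$ once for each $i$ and each $t\in F_{c_i}\setminus\{c_{i+1}\}$. These cones are disjoint subsets of $U_c$, and $|S(t)|<s$. For $s=1$ there are none. The calls therefore cost at most $\kappa\alpha_{s-1}|U_c|$.

The remaining work consists of products with blocks of $A$, products with the stored data, and $O(|U_c|)$ further additions. By Lemma 4(2), each state has at most $2s$ outgoing transitions inside $U_c$, and each rate is used at most once. Each of $h_{c_i}$, $H_{c_i}$, $R_{c_i}$ and $M_{c_i}^{-1}$ has at most $\beta_s|L_i|$ entries and is used at most once. This work costs at most $\kappa\beta_s|U_c|$ for a suitable absolute $\kappa$, which proves the claim.

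The same count shows that a multiplication by $G(V_c)$ or $N_c$ costs $O(\alpha_s|L_c|)$.

*Total cost.* Processing $c$ requires at most $2\beta_s+1$ such multiplications. Steps 1 and 3 cost $O(\beta_s^2|L_c|)$, because $|F_c|^3\le\beta_s^2|L_c|$. So $c$ is processed in $O(\beta_s\alpha_s|L_c|)$ operations.

By Lemma 4(5), the layers with a given $s$ have total size at most $|D|$. The first stage therefore costs
$$O\Big(|D|\sum_{s=1}^J\beta_s\alpha_s\Big)=O(\alpha_J^2|D|).$$
Evaluating (5) and normalising cost $O(\alpha_J|D|)$.

*Avoiding subtraction.* The rules use only non-negative quantities. The off-diagonal entries of $-M_c$ are sums of non-negative terms. It remains to deal with the diagonal of $M_c$ and with its inversion.

For $d\in L$, let $\sigma_c(d)$ be the total rate of up steps in directions outside $S(c)$. Put
$$\bar h_c=\mathbf e-h_c,\qquad \omega_c=\sigma_c+A[L,L^+]\,\bar h_{c^+}.$$
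The rows of $A$ sum to zero, so Lemma 4(2) and (4) give $-\hat A\mathbf e=A[L,c]+\omega_c$. Multiplying by $N_c$ and using (R2), we obtain
$$\bar h_c=N_c\,\omega_c,\qquad M_c\mathbf e=\begin{pmatrix}I&R_c\end{pmatrix}\big(A[L,c]+\omega_c\big).$$
We compute $\bar h_c$ from the first identity and store it with $h_c$. The second identity gives the row sums of $M_c$ without subtraction.

Now invert $M_c$ as in [6]. In Gaussian elimination, each pivot is the current row sum plus the absolute values of the off-diagonal entries of its row. The absolute off-diagonal entries and the row sums are updated by adding non-negative terms. The pivots are non-zero, because $M_c$ is a Schur complement in $-A[U_c,U_c]$, all of whose principal submatrices are invertible. The triangular factors have non-positive off-diagonal entries, so their inverses need no subtraction either.

These changes add one multiplication by $N_c$ and $O(\beta_s|L_c|)$ operations for each $c$. Computing all $\sigma_c$ takes $O(J^2|D|)$ operations. Both are within the stated bound. ∎

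*Proof of Theorem 2(c).* Under strict priorities the reduced generator does not depend on $n$, and it satisfies (H1) and (H2). Apply Proposition 6 with $\beta_s=2^s$, so that $\alpha_J<2^{J+1}$. ∎

**Remark 7.** For fixed $J$ the order of the bound is optimal, since $\theta$ has $|K|$ entries. With all base stock levels equal to $b_1$, the cost is of order $b_1^J$. Dense level reduction [3] has order $b_1^{3J-2}$, and generic nested dissection of the grid, in the manner of [4], has order $b_1^{3J-3}$. The result is a recursion rather than a closed formula, and like $|K|$ its cost grows exponentially in $J$. The proof allows any rule for breaking ties that depends only on $k$.

#### 4.1.3 Special case: homogeneous locations

Let all $b_j$ be equal and all $\lambda_j$ be equal. Under strict priorities, $\theta$ is invariant under permutations, and the decreasingly ordered deficits of the reduced chain form a Markov process. This process satisfies (H1) and (H2), with $|F_c|\le|S(c)|$. Taking $\beta_s=s$, we obtain its stationary distribution in
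$$O\!\left(J^4\binom{J+b_1}{J}\right)$$
operations.

As an example, take $J=3$, $b=(2,2,2)$ and $\lambda_j=\nu=1$. Then
$$F_0=\{100,110,111\},\quad U_{100}=\{200\},\quad U_{110}=\{210,220\},\quad U_{111}=\{211,221,222\}.$$
One finds $h_{111}=\mathbf e$ and
$$G(U_{100})=\tfrac13,\qquad G(U_{110})=\tfrac15\begin{pmatrix}2&1\\1&3\end{pmatrix},\qquad H_0=\tfrac1{15}\begin{pmatrix}5&4&6\\0&6&9\\0&3&12\end{pmatrix}.$$
The stationary probabilities of the ordered deficits are the following weights divided by $1929$.

| deficits | 000 | 100 | 110 | 111 | 200 | 210 | 220 | 211 | 221 | 222 |
|---|---|---|---|---|---|---|---|---|---|---|
| weight | 5 | 15 | 40 | 94 | 5 | 36 | 18 | 336 | 690 | 690 |

## 5 Structural properties of the stationary production subsystem

We return to arbitrary policies. In this section the service rates are constant: $\mu_j(m)=\mu_j>\lambda_j$ for $m\ge1$. By Theorem 2, $Z$ is ergodic. Put
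$$\rho_j=\frac{\lambda_j}{\mu_j},\qquad \bar q=\nu+\sum_j(\lambda_j+\mu_j),\qquad \delta=\Big(\sum_{w=0}^B(\bar q/\nu)^w\Big)^{-1},\qquad \eta=\frac{\delta\min_j\mu_j}{\bar q}.$$
All exit rates are at most $\bar q$. Hence, by Fubini's theorem, $\mathbb E[Qf]=0$ for every $\pi$-integrable $f$, where $\mathbb E$ is expectation under $\pi$.

**Lemma 8.** *Under every policy,*
$$\pi(n,b)\ge\delta\,P(X=n),\qquad P(X=n)\ge\eta\,P(X=n+e_j).\tag{6}$$
*Moreover, $\delta\,\xi_j(m)\le P(X_j=m)\le\delta^{-1}\xi_j(m)$.*

*Proof.* Sum the balance equations over $\{X=n,W=w\}$ and keep only the inflow by replenishments. This gives
$$\nu P(X=n,W=w+1)\le\bar q\,P(X=n,W=w),$$
and the first inequality follows. The balance equation of $(n,b-e_j)$ gives $\bar q\,\pi(n,b-e_j)\ge\mu_j\pi(n+e_j,b)$, which implies the second.

By the first inequality, $P(X_j=m,Y_j>0)$ lies between $\delta P(X_j=m)$ and $P(X_j=m)$, and $P(Y_j>0)\ge\delta$. The last claim now follows from Theorem 2(a). ∎

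The next theorem compares the joint law of the queues with the product form. Its constant does not deteriorate as the arguments approach the poles.

**Theorem 9.** *Let the service rates be constant, with $\rho_j<1$ for all $j$. There is $\gamma>0$, depending only on $\nu$ and the $\lambda_j,\mu_j,b_j$, such that under every policy*
$$\gamma\prod_{j\in\bar J}\frac{1-\rho_j}{1-\rho_jx_j}\ \le\ \mathbb E\prod_{j\in\bar J}x_j^{X_j}\ \le\ \frac1\gamma\prod_{j\in\bar J}\frac{1-\rho_j}{1-\rho_jx_j}\qquad\text{for }1\le x_j<1/\rho_j .$$

*Proof.* Write $f_x(n,k)=\prod_jx_j^{n_j}$, and put
$$I=\{j:x_j>1\},\qquad \varepsilon_j=1-\rho_jx_j,\qquad a_j=\mu_j(1-1/x_j).$$
Let $x^{(j)}$ be $x$ with its $j$-th entry replaced by $1$. It suffices to bound
$$\Delta(x)=\mathbb E[f_x]\prod_{j\in I}\varepsilon_j$$
above and below by positive constants.

Replenishments do not change $f_x$. A direct calculation therefore gives $Qf_x=g_+-g_-$ under every policy, where
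$$g_+=f_x\sum_{j\in I}a_j1_{\{n_j=0,\,k_j>0\}},\qquad g_-=f_x\sum_{j\in I}a_j\varepsilon_j1_{\{k_j>0\}}.$$

*Upper bound.* We show that $\Delta(x)\le\delta^{-|I|}$ by induction on $|I|$. For $I=\emptyset$ we have $\Delta(x)=1$.

For $I\neq\emptyset$ we use the standard truncation argument for stationary expectations (cf. [5]). For $\ell>0$ we have $Q(f_x\wedge\ell)\le(Qf_x)1_{\{f_x\le\ell\}}$, and the left side has mean zero. Letting $\ell\to\infty$ gives $\mathbb Eg_-\le\mathbb Eg_+$ by monotone convergence.

By (6), $\mathbb Eg_-\ge\delta\,\mathbb E[f_x]\sum_{j\in I}a_j\varepsilon_j$. Also $\mathbb Eg_+\le\sum_{j\in I}a_j\mathbb E[f_{x^{(j)}}]$. Multiplying by $\prod_{i\in I}\varepsilon_i$, we get
$$\delta\,\Delta(x)\sum_{j\in I}a_j\varepsilon_j\le\sum_{j\in I}a_j\varepsilon_j\,\Delta(x^{(j)}).$$
This completes the induction. In particular $f_x$ is integrable, so $\mathbb Eg_-=\mathbb Eg_+$.

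*Lower bound.* We construct constants $\gamma_s>0$, independent of $x$ and of the policy, such that $\Delta(x)\ge\gamma_s$ whenever $|I|=s$. Start with $\gamma_0=1$.

Let $|I|=s\ge1$ and $j\in I$, and put
$$u_m=\mathbb E\big[f_{x^{(j)}};\,X_j=m\big]\prod_{i\in I\setminus\{j\}}\varepsilon_i .$$
By induction, $\sum_mu_m=\Delta(x^{(j)})\ge\gamma_{s-1}$. The upper bound, with $x_j$ replaced by $\rho_j^{-1/2}$, gives
$$\sum_mu_m\rho_j^{-m/2}\le\frac{\delta^{-J}}{1-\sqrt{\rho_j}} .$$
Hence there is an integer $m_s$, independent of $x$, $j$ and the policy, with $\sum_{m\le m_s}u_m\ge\gamma_{s-1}/2$.

By (6), $u_m\le\eta^{-m}u_0$. Using (6) once more,
$$\mathbb E\big[f_x;\,X_j=0,\,Y_j>0\big]\prod_{i\in I\setminus\{j\}}\varepsilon_i\ \ge\ \delta u_0\ \ge\ \frac{\delta\,\eta^{m_s}\gamma_{s-1}}{2(m_s+1)}=:\gamma_s .\tag{7}$$
Consequently,
$$\Delta(x)\sum_{j\in I}a_j\varepsilon_j\ \ge\ \mathbb E[g_-]\prod_{i\in I}\varepsilon_i\ =\ \mathbb E[g_+]\prod_{i\in I}\varepsilon_i\ \ge\ \gamma_s\sum_{j\in I}a_j\varepsilon_j ,$$
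so $\Delta(x)\ge\gamma_s$. ∎

Lemma 8 and Theorem 9 might suggest that $P(X=n)$ is always within a constant factor of $\xi(n)$. This is false.

**Proposition 10.** *Let $J=2$, $b=(1,1)$, $\lambda_j=\lambda$ and $\mu_j=\mu>\lambda$. When both inventories are empty, let the item go to a location with the shortest queue. Then $P(X=n)/\xi(n)$ is unbounded.*

*Proof.* Put $\rho=\lambda/\mu$, and suppose that $u(n,k)=\pi(n,k)\rho^{-n_1-n_2}$ is bounded. Let $\tilde Q$ be $Q$ with $\lambda$ and $\mu$ interchanged, which is the usual exponential change of measure. For every function $\varphi$ on $E$,
$$Q\big(\rho^{-n_1-n_2}\varphi\big)=\rho^{-n_1-n_2}\big(\tilde Q\varphi+v\varphi\big),\qquad v=(\mu-\lambda)\sum_j1_{\{n_j=0,\,k_j=1\}}.\tag{8}$$

Let $Q'$ be the reduced generator for $n_1<n_2$, and let $\vartheta$ be its stationary distribution. The balance equations give $(\lambda+\nu)\big(\vartheta(1,0)-\vartheta(0,1)\big)=\nu\vartheta(0,0)>0$. Therefore
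$$\tau=\vartheta(k_2=1)/\vartheta(k_1=1)\in(0,1).$$
The function $\tau k_1-k_2$ has $\vartheta$-mean zero, so there is $\psi$ with $Q'\psi=-(\mu-\lambda)(\tau k_1-k_2)$. Define
$$g(n,k)=\begin{cases}\tau n_1-n_2+\psi(k_1,k_2),&n_1\le n_2,\\ \tau n_2-n_1+\psi(k_2,k_1),&n_1>n_2.\end{cases}$$
This function has bounded increments, and $g\le\max\psi-(1-\tau)\max(n_1,n_2)$. Moreover, $\tilde Qg=0$ outside
$$\mathcal T=\{(n,k):|n_1-n_2|\le1\ \text{ or }\ n_1n_2=0\}.$$

For $0<\varepsilon\le1$, take $\varphi=e^{\varepsilon g}$. By convexity, $\tilde Q\varphi\ge\varepsilon\varphi\,\tilde Qg\ge-C\varepsilon\varphi1_{\mathcal T}$, with $C$ independent of $\varepsilon$. Since $u$ is bounded, $\rho^{-n_1-n_2}\varphi$ is $\pi$-integrable. Taking means in (8) yields
$$\sum_Eu\,v\,\varphi\ \le\ C\varepsilon\,(\sup u)\sum_{\mathcal T}\varphi .$$
The right side is bounded uniformly in $\varepsilon$, because $\mathcal T$ contains a bounded number of states for each value of $\max(n_1,n_2)$.

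Letting $\varepsilon\downarrow0$, Fatou's lemma gives $\sum_Euv<\infty$. In particular, $\mathbb E[\rho^{-X_1};X_2=0,Y_2>0]<\infty$. But (7), with $I=\{1,2\}$ and $j=2$, gives
$$\mathbb E\big[x_1^{X_1};\,X_2=0,\,Y_2>0\big]\ge\frac{\gamma_2}{1-\rho x_1}\longrightarrow\infty\qquad\text{as }x_1\uparrow1/\rho .$$
This is a contradiction. ∎
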